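# Covering Numbers and Minimax Rates for the Additive Partially Linear Model without Complete Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merged databases often contain no record in which all covariates are observed. We study the additive partially linear model for such data, assuming that every pair of covariates is observed together in some pattern. The pattern depends on $D$ always-observed covariates, and its joint density with them is only assumed to be bounded above and below. The regression function and the conditional density of the other covariates are $s$-Hölder in these $D$ covariates. We show that the linear coefficients are uniformly root-$n$ estimable if and only if $s\ge D/2$.

Below this threshold the rate involves a set-cover number $\nu$ of the patterns. Suppose that $\nu=1$ or that every pattern omits at least two covariates. For $s\le1$ the minimax rate is then exactly $n^{-(\nu+1)s/(\nu D+2s)}$. For $s>1$ our estimator attains $n^{-(\nu s+1)/(\nu D+2)}$. This exponent is optimal if $\nu=1$, or if $s\le2$ and $\nu$ equals its fractional relaxation. We also give an upper bound for the nonlinear components.

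## 1. Introduction

The additive partially linear model is valued because it escapes the curse of dimensionality. With complete data, its nonlinear components can be estimated at one-dimensional rates and its coefficients at the root-$n$ rate [1, 2].

When covariates are missing, complete-case analysis and inverse probability weighting [3] both need fully observed subjects. Zhan, Li and Zhang (2022) [4] proposed PRIME, which fills in the unobserved terms of a record from similar donor records and can be computed without complete cases. Their theory assumes that the pattern is independent of the covariates. They name the curse of dimensionality as an obstacle to imputation, and they leave more realistic mechanisms and the nonlinear components as open problems.

For linear regression, Risebrow and Berrett (2026) [5] obtained minimax rates when data are missing completely at random. These rates depend on how often covariates and pairs of covariates are observed. Xue and Qu (2021) [6] studied block-wise imputation under missingness at random (MAR).

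We ask whether the model still escapes the curse when there are no complete cases and the pattern depends, in an unknown way, on an always-observed vector $Z$. It does not, and pairwise counts no longer determine the rate.

Table 1 shows the reason. The normal equation for $X_1$ involves the association of $X_1$ with all seven covariates, so a subject with pattern 1 needs two donors, with patterns 2 and 3. The three patterns have different unknown distributions of $Z$, so all three subjects must have nearly the same $Z$. Close triples are much rarer than close pairs.

**Table 1.** A family of patterns with donor number $\nu=2$. The variables $Y$ and $Z$ are always observed.

| Pattern | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $X_5$ | $X_6$ | $X_7$ |
|---|---|---|---|---|---|---|---|
| 1 | ✓ | ✓ | ✓ | | | | |
| 2 | ✓ | | | ✓ | ✓ | | |
| 3 | ✓ | | | | | ✓ | ✓ |
| 4 | | ✓ | | ✓ | | ✓ | |
| 5 | | ✓ | | | ✓ | | ✓ |
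| 6 | | | ✓ | ✓ | | | ✓ |
| 7 | | | ✓ | | ✓ | ✓ | |

We propose Covering Match Estimation (CME), which keeps only tightly matched groups of at most $\nu+1$ subjects. With smoothness $s<D/2$ in $Z\in[0,1]^D$, its error is of order at most $n^{-\alpha(\nu)}$, where

$$\alpha(\nu)=\frac{\nu s+\gamma}{\nu D+2\gamma},\qquad \gamma=\min(s,1).\tag{1}$$

The exponent falls from $1/2$ at $\nu=0$ towards $s/D$ as $\nu$ grows. Our main result is that it is optimal for $s\le1$, under a mild condition on the patterns. Under that condition it is also optimal for $s>1$ if $\nu=1$, or if $s\le2$ and the covering problem has no integrality gap.

The closest earlier work concerns functionals that are estimated from pairs of subjects. Robins et al. (2008, 2009) [7, 8] found the root-$n$ threshold for bilinear functionals, and they used close-pair estimators and mixture lower bounds. For $\nu=1$ and $s\le1$, (1) is their exponent with one nuisance smoothness set to zero. Shen et al. (2020) [9] used moment matching for variance estimation, and Gao and Han (2020) [10] discarded poor matches to estimate treatment effects.

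Aronow and Lopatto (2026) [11] determined the exponent for variance estimation under a rough design, using corrected differences and priors with prescribed moments. See also [12] for two-scale estimation and [13] for treatment effects under a rough design. Our correction for $s>1$ and our use of moment matching follow this line of work. The new elements are the hierarchy of exponents indexed by $\nu$ and the lower bounds that establish it.

Section 2 defines $\nu$ and the estimator. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the supporting information.

## 2. Covering Match Estimation (CME)

### 2.1 The model and the donor number

Let $Z\in[0,1]^D$, $X\in[-1,1]^d$ and $0\le p<d$. The model is

$$Y=g_0(Z)+\sum_{j=1}^pg_j(X_j)+\sum_{j=p+1}^d\beta_jX_j+\varepsilon,\tag{2}$$

with $\int g_j=0$ for $1\le j\le p$. Integrals and densities refer to uniform probability measures. We observe $n$ copies of $O=(Y,Z,R,X_R)$. The pattern $R$ belongs to a fixed family $\mathcal S$ of subsets of $[d]=\{1,\dots,d\}$.

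For $j\in S\in\mathcal S$, let $\nu(j,S)$ be the least number of patterns containing $j$ whose union contains $[d]\setminus S$. The **donor number** is

$$\nu=\max_{j\in[d]}\ \min_{S\ni j}\ \nu(j,S).$$

Thus $\nu=0$ exactly when there are complete cases, and $\nu<\infty$ exactly when every pair of covariates lies in some pattern.

The **fractional donor number** $\nu^*$ is defined in the same way from fractional covers. That is, we minimize the total of nonnegative weights on the patterns containing $j$, subject to each $k\notin S$ receiving weight at least one. Without complete cases, $1\le\nu^*\le\nu$.

### 2.2 The estimator

Let $\kappa$ be the smoothness of $g_1,\dots,g_p$. For $j\le p$, let $\mathbf a_j$ be an orthonormal basis of the mean-zero piecewise polynomials of degree less than $\kappa$ on $L$ equal intervals, and put $\mathbf b_j=\int g_j\mathbf a_j$. For $j>p$, put $\mathbf a_j(x)=\sqrt3\,x$ and $\mathbf b_j=\beta_j/\sqrt3$. Define

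$$\Sigma_{jk}(z)=\operatorname{Cov}\{\mathbf a_j(X_j),\mathbf a_k(X_k)\mid Z=z\},\qquad \mathbf c_j(z)=\operatorname{Cov}\{\mathbf a_j(X_j),Y\mid Z=z\}.$$

Conditional centring removes $g_0$, as in Robinson (1988) [14]. Up to approximation error,

$$\sum_{k=1}^d\Sigma_{jk}(z)\mathbf b_k=\mathbf c_j(z)\qquad\text{for every $j$ and every $z$.}$$

For each $j$, we may therefore evaluate this equation wherever the data happen to be well matched. Fix a family $\mathcal T_j$ of at most $\nu+1$ patterns that contain $j$ and cover $[d]$.

**Step 1: cells and folds.** Draw $\tilde n\sim\text{Poisson}(n/2)$ and assign each of the first $\tilde n$ records at random to one of the folds $0,1,2,3$. Divide a fixed cube $[0,\ell]^D$ into cells of side $h=\ell/\lceil n^{1/D}\rceil$. Divide each cell into subcells of side $th$, where $1/t$ is an integer.

**Step 2: matches.** Fix disjoint closed balls in the unit cube such that any choice of one point from each is unisolvent for polynomials of degree less than $s$. A *stencil* in a cell consists of one record in each rescaled ball. A cell is *usable for $j$* if:

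- each of the folds $1,2,3$ has a stencil of every pattern $S\in\mathcal T_j$;
- some subcell contains a fold-0 record $i_S$ of every pattern $S\in\mathcal T_j$.

Let $z$ be the centre of that subcell. All choices are made without looking at $X$ or $Y$.

**Step 3: local covariances.** Let $F$ and $G$ be functions observed under $S$. Let $I^l_SF$ be the polynomial in $Z$ that interpolates the values of $F$ on the stencil of fold $l$. Put

$$\hat E_SF=F(O_{i_S})+I^1_SF(z)-I^1_SF(Z_{i_S}),$$

$$\hat C_S(F,G)=\hat E_S\big[\{F-I^2_SF(z)\}\{G-I^3_SG(z)\}\big].$$

The use of separate folds for the two centrings follows [15].

**Step 4: solution.** Average $\hat C_S(\mathbf a_j,\mathbf a_k^\top)$ over the first $N$ cells usable for $j$, using a fixed $S\in\mathcal T_j$ that contains $k$. This gives $\hat\Sigma_{jk}$. Averaging $\hat C_S(\mathbf a_j,Y)$ for a fixed $S\in\mathcal T_j$ gives $\hat{\mathbf c}_j$. Set

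$$\hat{\mathbf b}=\hat\Sigma^{-1}\hat{\mathbf c},\qquad \hat\beta_j=\sqrt3\,\hat{\mathbf b}_j,\qquad \hat g_j=\mathbf a_j^\top\hat{\mathbf b}_j.$$

### 2.3 Computation

The method needs only binning, small interpolation problems and one linear system. We take $N=\lceil c_0nt^{D\nu}\rceil$. The small constants $\ell$ and $c_0$ depend only on the model class. We return $\hat{\mathbf b}=0$ if $\tilde n>n$, if there are too few usable cells, or if $\hat\Sigma$ has a singular value below $1/(2K)$, with $K$ as in Section 3.

## 3. Asymptotic properties

Write $\|g\|_s$ for the Hölder norm. It is the maximum of the sup norms of the derivatives of order less than $s$ and of the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest of these derivatives. Fix $K\ge2$, $s>0$ and $\kappa>1$. We use the following assumptions.

(A1) The records are i.i.d., $E(\varepsilon\mid X,Z)=0$ and $E(\varepsilon^2\mid X,Z)\le K$.

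(A2) $R\perp(X,Y)\mid Z$, and the density $\pi(S,z)$ of $(R,Z)$ on $\mathcal S\times[0,1]^D$ lies in $[1/K,K]$.

(A3) The conditional density of $X$ given $Z$ satisfies $f\ge1/K$ and $\sup_x\|f(x\mid\cdot)\|_s\le K$. Also $\|g_0\|_s\le K$.

(A4) $\|g_j\|_\kappa\le K$ for $1\le j\le p$, and $|\beta_j|\le K$ for $j>p$.

(A5) $1\le\nu<\infty$.

(A6) Either $\nu=1$, or every pattern omits at least two covariates.

Assumption (A2) is MAR given $Z$, with no smoothness of the mechanism or of the density of $Z$. It allows dependence on covariates, which the theory in [4] excludes. It does not allow dependence on $\varepsilon$ given $Z$. Assumption (A3) is the smoothness that imputation requires, and $s=2$ is the order used in [4]. Assumption (A6) is needed only for lower bounds.

Let $\mathcal P$ be the class of laws satisfying (2) and (A1)–(A4), and put

$$\mathcal R_n=\inf_{\hat\beta}\sup_{\mathcal P}E|\hat\beta-\beta|.$$

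Constants $c,C$ may depend on $K,s,\kappa,D,d,\mathcal S$ and on fixed auxiliary parameters such as $\epsilon$. All bounds are for large $n$.

**Lemma 1.** *Assume (A5), and let $nt^{D\nu}$ grow at least as a power of $n$. Put $\Delta=h^st^\gamma+h^{2s}$. Uniformly over $\mathcal P$,*

$$E|\hat\beta-\beta|\le C(\Delta+N^{-1/2})\quad\text{if }L=\lceil N^{1/(2\kappa)}\rceil,$$

$$E\|\hat g_j-g_j\|_{L^2}\le C(\Delta+N^{-\kappa/(2\kappa+1)})\quad\text{if }L=\lceil N^{1/(2\kappa+1)}\rceil.$$

The next lemma drives the lower bounds. Let $\Omega$ be a measurable space and $\mathbb U$ a Banach space. A map $\Lambda:\bigcup_{m=1}^M\Omega^m\to\mathbb U$ has *cost at most $W$* if on each $\Omega^m$ it can be written as a series

$$\Lambda(w)=\sum_lc_lB_l\prod_{i=1}^m\phi_{li}(w_i),\qquad \|B_l\|\le1,\quad|\phi_{li}|\le1,\quad\sum_l|c_l|\le W,\tag{3}$$

with measurable $\phi_{li}$. Given $\eta\in(0,1)$, call $(U,V)$ *admissible* if $U\in\mathbb U$, $\|U\|\le1$, and $V:\Omega\to[1-\eta,1+\eta]$ is measurable.

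**Lemma 2.** *Let $\Lambda$ be symmetric with cost at most $W$, and let $0\le\vartheta\le c(M,\eta)/W$. There are countably supported priors $\Pi_0,\Pi_1$ on admissible pairs such that*

$$\int P(U)\prod_{i=1}^mV(w_i)\,d\Pi_0=\int P\{U+\vartheta\Lambda(w)\}\prod_{i=1}^mV(w_i)\,d\Pi_1$$

*for every $m\le M$, every $w\in\Omega^m$, and every polynomial $P$ of degree at most $M$ in finitely many bounded linear functionals on $\mathbb U$.*

In words, a prior chosen before sampling can imitate a shift chosen after the design points have been seen.

**Theorem 1 (upper bounds).** *Under (A5), suitably tuned CME satisfies*

$$\sup_{\mathcal P}E|\hat\beta-\beta|\le Cn^{-\min\{1/2,\ \alpha(\nu)\}}.$$

*With another tuning, and $\rho=\kappa/(2\kappa+1)$, it satisfies for $1\le j\le p$*

$$\sup_{\mathcal P}E\|\hat g_j-g_j\|_{L^2}\le Cn^{-\min\{\rho,\ (\nu s+\gamma)/(\nu D+\gamma/\rho)\}}.$$

**Theorem 2 (lower bounds).** *Assume (A5) and $s<D/2$, and let $\epsilon>0$.*

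1. *$\mathcal R_n\ge cn^{-\alpha(1)-\epsilon}$.*
2. *If (A6) holds and $s\le1$, then $\mathcal R_n\ge cn^{-\alpha(\nu)}$.*
3. *If (A6) holds and $1<s\le2$, then $\mathcal R_n\ge cn^{-\alpha(\nu^*)-\epsilon}$.*

**Theorem 3 (minimax rates).** *Under (A5), $\mathcal R_n\asymp n^{-1/2}$ if and only if $s\ge D/2$. If also (A6) holds and $s<D/2$, then*

$$\mathcal R_n\asymp n^{-(\nu+1)s/(\nu D+2s)}\qquad\text{for }s\le1.$$

*Under the same conditions,*

$$\mathcal R_n=n^{-(\nu s+1)/(\nu D+2)+o(1)}\qquad\text{for }s>1,$$

*provided that either $\nu=1$, or $s\le2$ and $\nu^*=\nu$.*

Theorem 1 shows that the nonlinear components attain the one-dimensional rate $n^{-\rho}$ once $s\ge\rho D$. Below the root-$n$ threshold, CME uses the responses of only $O(n^{2\alpha(\nu)})$ subjects to estimate $\beta$. In the cases covered by Theorem 3, the remaining subjects cannot improve the exponent.

**Remark 1.** The lower bounds are proved with $g_0=0$, with all $g_j$ linear, and with $\pi$ within any fixed distance of 1. In this submodel, least squares on the complete cases would be root-$n$ consistent if $[d]$ were a pattern. Weighted pairwise moments would also give the root-$n$ rate if the mechanism were known. The curse of dimensionality thus comes from combining an unknown mechanism with the absence of complete cases.

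## 4. Examples

If $\mathcal S$ consists of all $k$-subsets of $[d]$, with $2\le k<d$, then (A5) and (A6) hold and

$$\nu=\Big\lceil\frac{d-k}{k-1}\Big\rceil,\qquad\nu^*=\max\Big\{1,\frac{d-k}{k-1}\Big\}.$$

If every pair lies in exactly one pattern, then $\nu=\nu^*$ is one less than the largest number of patterns through a covariate. Table 2 lists exponents given by Theorem 3. In all three designs, each pair is observed in a fixed positive fraction of the sample.

**Table 2.** Minimax exponents for $d=7$.

| Patterns | $\nu=\nu^*$ | $s=1,\ D=4$ | $s=2,\ D=10$ |
|---|---|---|---|
| All 4-subsets | 1 | 1/3 | 1/4 |
| Table 1 | 2 | 3/10 | 5/22 |
| All pairs | 5 | 3/11 | 11/52 |

## 5. Conclusions

Without complete cases, an unknown MAR mechanism brings the curse of dimensionality back into the additive partially linear model. In the cases covered by Theorem 3, the patterns affect the minimax exponent only through the number of donors needed to complete one normal equation. This gives a criterion for choosing among incomplete designs.

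Several questions remain. For $1<s<D/2$, our bounds do not match when $\nu^*<\nu$, or when $s>2$ and $\nu\ge2$. We have not determined the exponent when (A6) fails, nor a matching lower bound for the nonlinear components when $s<\rho D$. Smooth mechanisms and data-driven tuning are also left open.

## Supporting information

### S1. Proofs of Lemma 1 and Theorem 1

**Population quantities.** By (A3), every integrable $F$ satisfies

$$\|E\{F(X)\mid Z=\cdot\,\}\|_s\le K\int|F|.\tag{4}$$

The entries of $\mathbf a_1,\dots,\mathbf a_d$ are centred and orthonormal under the uniform law. Hence $\Sigma(z)\succeq I/K$. By (4), $\|\Sigma(z)-\Sigma(z')\|\le C|z-z'|^\gamma$ in operator norm, uniformly in $L$. Choose $\ell$ so that this is at most $1/(4Kd)$ on $[0,\ell]^D$. Piecewise polynomial approximation gives

$$\sup|\mathbf a_j|^2\le CL,\qquad\sup|g_j-\mathbf a_j^\top\mathbf b_j|\le CL^{-\kappa},\qquad|\mathbf c(z)-\Sigma(z)\mathbf b|\le CL^{-\kappa}.$$

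Also $|\mathbf b|\le C$, so returning zero costs a bounded error.

**Number of matches.** Since $P(\tilde n>n)\le e^{-cn}$, we may work with the Poisson sample. The records of different patterns and folds then form independent Poisson processes with intensity at least $cn$.

A given subcell contains the required fold-0 records with probability at least $ct^{D(\nu+1)}$. A cell has $t^{-D}$ subcells, and it contains the stencils with probability at least $c$. Cells are therefore independently usable for $j$ with probability at least $ct^{D\nu}$. There are at least $n$ cells. For small $c_0$, Chernoff's inequality gives $N$ usable cells for every $j$, except with probability $Ce^{-cN}$.

From now on, condition on such a realization of the $(Z_i,R_i)$ and the folds. By (A2), the $(X_i,Y_i)$ are independent and follow their conditional laws given $Z_i$.

**Bias.** Let $\|g\|_s\le C$, and let $Ig$ interpolate $g$ on a stencil. The rescaled Lagrange polynomials are uniformly bounded, so Taylor's theorem gives $|g-Ig|\le Ch^s$ on the cell. For $s>1$ it also gives $|\nabla(g-Ig)|\le Ch^{s-1}$, while for $s\le1$ the interpolant is constant. In both cases $g-Ig$ varies by at most $Ch^st^\gamma$ on a subcell.

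Write $m_F(z)=E(F\mid Z=z)$. If $\|m_F\|_s\le C$, it follows that

$$E\hat E_SF=m_F(z)+O(h^st^\gamma),\qquad EI^l_SF(z)=m_F(z)+O(h^s).$$

Let $F=v^\top\mathbf a_j$, and let $G=Y$ or $G=v'^\top\mathbf a_k$, where $v,v'$ are unit vectors. By (4), the functions $m_F,m_G,m_{FG}$ have bounded Hölder norm. The folds are independent, so

$$E\hat C_S(F,G)=\operatorname{Cov}(F,G\mid z)+\{EI^2_SF(z)-m_F(z)\}\{EI^3_SG(z)-m_G(z)\}+O(h^st^\gamma).$$

The bias is thus $O(\Delta)$. With $\bar\Sigma=E\hat\Sigma$ and $\xi=\hat{\mathbf c}-\hat\Sigma\mathbf b$, we obtain

$$\|\bar\Sigma-\Sigma(0)\|\le\frac1{4K}+C\Delta,\qquad|E\xi|\le C(\Delta+L^{-\kappa}).$$

**Variance.** Each $\hat C_S(F,G)$ is a combination, with bounded coefficients, of boundedly many products $F(O_i)G(O_{i'})$. Different cells are independent. Moreover, $E(Y^2\mid X,Z)$ and $\mathbf a_k^\top\mathbf b_k$ are bounded. Treating each $j$ separately gives, for $|v|\le C$,

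$$E|\xi-E\xi|^2\le\frac{CL}N,\qquad\operatorname{Var}(v^\top\xi)\le\frac CN,\qquad E|v^\top(\hat\Sigma-\bar\Sigma)|^2\le\frac{CL}N.$$

By [16, Theorem 3.5], a sum of $N$ independent centred Euclidean vectors of norm at most $B$ exceeds $x$ in norm with probability at most $2\exp\{-x^2/(2NB^2)\}$. Our matrix summands have Frobenius norm at most $CL$. Hence $\|\hat\Sigma-\bar\Sigma\|\le1/(8K)$, except with probability $C\exp(-cN/L^2)$. Because $\kappa>1$, the event that zero is returned is negligible for both choices of $L$.

**Conclusion.** Off that event, $\hat\Sigma(\hat{\mathbf b}-\mathbf b)=\xi$ and $|\hat{\mathbf b}-\mathbf b|\le2K|\xi|$. So

$$E|\hat{\mathbf b}-\mathbf b|\le C\big(\Delta+L^{-\kappa}+\sqrt{L/N}\big),$$

which gives the bound for $\hat g_j$. For $j>p$, let $v^\top$ be the corresponding row of $\bar\Sigma^{-1}$. Then

$$\hat{\mathbf b}_j-\mathbf b_j=v^\top\xi-v^\top(\hat\Sigma-\bar\Sigma)(\hat{\mathbf b}-\mathbf b).$$

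By the Cauchy–Schwarz inequality, the expected absolute error is at most $C(\Delta+L^{-\kappa}+N^{-1/2}+L/N)$. This proves Lemma 1.

For Theorem 1, let $\rho$ be $1/2$ or $\kappa/(2\kappa+1)$. If $s\ge\rho D$, take $t=1$. Otherwise take $t^{\gamma+\rho D\nu}\asymp n^{s/D-\rho}$, so that

$$h^st^\gamma\asymp N^{-\rho}\asymp n^{-(\nu s+\gamma)/(\nu D+\gamma/\rho)}.$$

Since $\gamma\le\nu s$, this exponent is at most $2s/D$, so the term $h^{2s}$ is of no larger order. ∎

### S2. Proof of Lemma 2

Include the empty tuple $w=\emptyset$, with $\Lambda(\emptyset)=0$. For any pair $(U,V)$, define a function of $(w,P)$ by

$$\Phi_{U,V}(w,P)=P(U)\prod_iV(w_i).$$

Let $\mathcal A$ be the space of absolutely summable combinations of the $\Phi_{U,V}$ with $(U,V)$ admissible. Its norm is the infimum of the sum of the absolute coefficients. Let $\mathcal C\subset\mathcal A$ consist of the countable convex combinations.

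Define $(\mathcal NF)(w,P)=F(w,\partial_{\Lambda(w)}P)$, where $\partial_B$ is the derivative in direction $B$. Then $\mathcal N^{M+1}=0$. By Taylor's formula, $\mathcal T=e^{\vartheta\mathcal N}$ satisfies

$$(\mathcal TF)(w,P)=F\big(w,P\{\cdot+\vartheta\Lambda(w)\}\big).$$

We must find $F\in\mathcal C$ with $\mathcal TF\in\mathcal C$.

**The norm of $\mathcal N$.** Fix an admissible $(U,V)$ and one term $B\prod_{i\le m}\phi_i$ of (3). Consider $\Phi_{U',V'}$ with

$$U'=x_0U+x_1B,\qquad V'=y_*+V\Big(y_0+\sum_{i=1}^my_i\phi_i\Big).$$

This is a polynomial of degree at most $M$ in each scalar variable. The pair $(U',V')$ is admissible on a cube of side $c(M,\eta)$ around the point where $y_*=1$ and all other variables vanish.

Apply $\partial_{x_1}\partial_{y_1}\cdots\partial_{y_m}$ at the point where $x_0=1$ and all other variables vanish. By Lagrange interpolation from a grid in the cube, the result lies in $\mathcal A$ and has norm at most $C(M,\eta)$. It is zero unless $w\in\Omega^m$, where it equals

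$$\partial_BP(U)\prod_iV(w_i)\sum_\sigma\prod_i\phi_i(w_{\sigma(i)}),$$

the sum being over permutations. Multiply by $c_l/m!$ and sum over $l$ and $m$. Since $\Lambda$ is symmetric, the result is $\mathcal N\Phi_{U,V}$. Hence $\|\mathcal N\|\le CW$, and $\|\mathcal T-1\|<1$ for $\vartheta\le c/W$.

**Positivity.** Let $F\in\mathcal C$. Then $(\mathcal T-1)F$ has norm less than one. Its coefficients sum to zero, because it vanishes at $(\emptyset,1)$. After adding a common atom to the positive and negative parts, we can write it as half the difference of two elements of $\mathcal C$.

Starting from any $F_0\in\mathcal C$, choose $G_r,F_{r+1}\in\mathcal C$ recursively with $(\mathcal T-1)F_r=(G_r-F_{r+1})/2$. Then

$$F=\sum_{r\ge0}2^{-r-1}F_r\in\mathcal C,\qquad\mathcal TF=\tfrac12F_0+\sum_{r\ge0}2^{-r-2}G_r\in\mathcal C.$$

Take $\Pi_1$ to represent $F$ and $\Pi_0$ to represent $\mathcal TF$. ∎

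### S3. A family of conditional laws

Let $Y\in\{-1,1\}$. The density $f(x)\{1+y\mu(x)\}$ has covariate density $f$ and regression function $\mu$. If $\mu$ is linear with $\partial_k\mu\ne0$, define for bounded $F(x)$

$$T^\mu_kF=\frac{3x_k}{\partial_k\mu}\int F\,dx_k,\qquad\Gamma^\mu_kF=yF-(1+y\mu)T^\mu_kF.$$

Since $\int x_k\,dx_k=0$ and $\int x_k^2\,dx_k=1/3$,

$$\int T^\mu_kF\,dx_k=0,\qquad\int\Gamma^\mu_kF\,dx_k=0.\tag{5}$$

We use two constructions.

**Construction I** applies under (A5). Let $\mathcal J=[d]$, $f_0=1$ and $\delta(x)=x_d$. Say that $S$ *sees* $k$ if $k\in S$.

**Construction II** applies when, in addition, every pattern omits at least two covariates. Fix $j$ and let $\mathcal J=[d]\setminus\{j\}$. If $j>p$, let $f_0=1$ and $\delta=x_j$. If $j\le p$, let $f_0=1+x_jx_d/4$ and $\delta=x_j-x_d/12$. In both cases $\int f_0\delta\,dx_j=0$. Say that $S$ *sees* $k\in\mathcal J$ if $\{j,k\}\subset S$.

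In either construction, each pattern $S$ omits some $k(S)\in\mathcal J$. Put

$$\mu_0=\frac1{2d}\sum_{k\in\mathcal J}x_k,\qquad\mu_1=\mu_0+\theta\delta,$$

with $\theta>0$ small. The two coefficient vectors $\beta$ differ by at least $\theta/12$. For small $u\in\mathbb R^{\mathcal J}$, define densities

$$Q_u=f_0(1+y\mu_0)+\sum_ku_k\Gamma^{\mu_0}_k(f_0\delta),\qquad f_u=f_0-\sum_ku_kT^{\mu_0}_k(f_0\delta).$$

They are bounded above and below, and they have three properties.

**(Q1)** The marginal of $Q_u$ on $(y,x_S)$ is affine in $u$ and depends only on the $u_k$ that $S$ sees. This follows from (5). In Construction II we also use that $\Gamma^{\mu_0}_k(f_0\delta)$ integrates to zero in $x_j$, because $\mu_0$ does not involve $x_j$.

**(Q2)** If $\sum_ku_k=0$, then $Q_u=f_u(1+y\mu_0)$.

**(Q3)** If $\sum_ku_k=\theta$, then $Q_u=f_u(1+y\mu_1)+yG_u$, where $G_u=\theta\delta(f_0-f_u)$. Consequently, whenever $\sum_k\omega_k=1$,

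$$Q_{u,\omega}:=Q_u-\sum_k\omega_k\Gamma^{\mu_1}_kG_u=\Big(f_u+\sum_k\omega_kT^{\mu_1}_kG_u\Big)(1+y\mu_1).$$

The sum of the $u_k$ determines $\beta$, but a record sees only some of the terms. The correction in (Q3) restores the regression model exactly. We will hide it at a much finer spatial scale.

### S4. From hiding rules to lower bounds

Let $\mathbf e_k$, $k\in\mathcal J$, be the coordinate vectors, and let $\mathbf e$ be a fixed one of them. Let $\Omega=\mathcal S\times(-1,1)^D$. Let $\mathbb U$ consist of the maps $U:(-1,1)^D\to\mathbb R^{\mathcal J}$ with $\sum_kU_k=0$ and finite norm $\max_k\|U_k\|_s$.

A **hiding rule** of order $M$ assigns a function $\lambda(\cdot\,;w)$ to each $w=(S_i,z_i)_{i\le m}\in\Omega^m$, $1\le m\le M$. It must satisfy the following for some $W\ge1$ and some symmetric exceptional sets $\mathcal B_m\subset\Omega^m$.

- **(H1)** The map $\Lambda=\mathbf e-\lambda$ takes values in $\mathbb U$ and has cost at most $W$.
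- **(H2)** If $S_i$ sees $k$, then $|\lambda_k(z_i;w)|\le1\{w\in\mathcal B_m\}$.

Averaging over permutations preserves both properties, so we may take $\lambda$ symmetric. Write $|\mathcal B_m|$ for the uniform probability of $\mathcal B_m$. From now on $h$ is a free parameter.

**Lemma 3.** *Let $nh^D\le n^{-\epsilon}$ and fix $M>1/\epsilon$. Given a hiding rule of order $M$,*

$$\mathcal R_n\ge c\min\{h^s/W,\ N_*^{-1/2}\},\qquad N_*=n\sum_{m=1}^M(nh^D)^{m-1}|\mathcal B_m|.$$

*Proof.* **Step 1: the parameters.** Take a smooth $\psi$ with compact support in $(-1,1)^D$ and $\sum_{b\in\mathbb Z^D}\psi(z-b)=1$. Call the cubes $h\{b+(-1,1)^D\}$ *blocks* and the cubes $h^2\{b'+(-1,1)^D\}$ *small blocks*. Keep those that meet $[0,1]^D$. Each point lies in at most $2^D$ cubes of each kind.

Fix a small $\eta$ and then a small $c_1$. Put $A=c_1h^s$ and $\theta=A\vartheta$, where $\vartheta\le1$ is as in Lemma 2. Under hypothesis $\iota\in\{0,1\}$, draw independent pairs $(U^b,V^b)\sim\Pi_\iota$, and set

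$$u(z)=A\sum_b\psi(z/h-b)\{U^b(z/h-b)+\iota\vartheta\mathbf e\}.$$

Then $\sum_ku_k(z)=\iota\theta$. For the small blocks, draw independent uniform signs $\xi^{b'}_S$, and set

$$\omega^{b'}=\mathbf e+\eta^{-1}\sum_{S\in\mathcal S}\xi^{b'}_S(\mathbf e_{k(S)}-\mathbf e),\qquad\omega(z)=\sum_{b'}\psi(z/h^2-b')\,\omega^{b'}.$$

Given $Z=z$, let $(X,Y)$ have density $Q_{u(z)}$ if $\iota=0$ and $Q_{u(z),\omega(z)}$ if $\iota=1$, independently of $R$. Let $\pi=\tilde\pi/\int\tilde\pi$, where

$$\tilde\pi(S,z)=\prod_bV^b(S,z/h-b)\prod_{b'}(1+\eta\xi^{b'}_S)$$

and the products run over the cubes containing $z$.

These laws belong to $\mathcal P$. By (Q2) and (Q3), the regression function is exactly $\mu_\iota$, so (A1) and (A4) hold. Assumption (A2) holds for small $\eta$. For (A3), note that $\|u(h\,\cdot)\|_s\le CA$ and $\|\omega(h^2\,\cdot)\|_s\le C$. Hence

$$\|u_k\|_s\le Cc_1,\qquad\|\theta u_k\omega_l\|_s\le C\theta Ah^{-2s}\le Cc_1^2.$$

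The conditional density of $X$ is $f_0\in[3/4,5/4]$ plus a combination of these functions with bounded coefficients. So (A3) holds for small $c_1$.

**Step 2: the law of the design.** Reweight each product prior by a factor proportional to $(\int\tilde\pi)^n$. Under the resulting mixture, the design $(R_i,Z_i)_{i\le n}$ has density proportional to $E_\iota\prod_i\tilde\pi(R_i,Z_i)$, where $E_\iota$ refers to the product prior.

Let $\mathcal E$ be the event that no block contains more than $M$ records and no small block contains more than one. Both design laws are mixtures of i.i.d. laws with density at most $K$. Under either of them,

$$P(\mathcal E^c)\le Cn(nh^D)^M+C(nh^D)^2\to0.$$

By Lemma 2 with $P=1$, the two design densities are proportional on $\mathcal E$. Their total variation distance therefore tends to zero.

Now fix a design in $\mathcal E$. The product $\prod_i\tilde\pi(R_i,Z_i)$ factorizes over cubes, so the latent variables of different cubes are independent given the design. If block $b$ contains the rescaled records $w$, its conditional prior is proportional to $\prod_iV(w_i)\,d\Pi_\iota$. The normalizing constant is the same for both $\iota$.

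**Step 3: the correction is invisible.** If a small block contains one record, with pattern $S$, the conditional mean of $\omega^{b'}$ is

$$E\{(1+\eta\xi^{b'}_S)\,\omega^{b'}\}=\mathbf e_{k(S)}.$$

On $\mathcal E$, the vectors $\omega(Z_i)$ are conditionally independent of each other and of $u$, with means $\mathbf e_{k(R_i)}$. The density $Q_{u,\omega}$ is affine in $\omega$. Since $k(R_i)\notin R_i$, equation (5) shows that averaging over $\omega$ removes the correction from each observed marginal. Under both hypotheses, we may thus treat record $i$ as drawn from the $R_i$-marginal of $Q_{u(Z_i)}$.

**Step 4: the remaining distance.** Divide the blocks into $2^D$ classes according to $b$ modulo 2. Blocks in one class are disjoint. Pass from hypothesis 0 to hypothesis 1 one class at a time. The intermediate laws need not satisfy (2), but they are probability laws because $u$ is small.

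At each stage, condition on the latent variables of the other classes. The observations in the blocks being changed are then independent across blocks.

In a block with records $w$, the likelihood is a polynomial of degree at most $M$ in point evaluations of $U^b$. By Lemma 2, its average under hypothesis 0 equals its average under the conditional prior of hypothesis 1 with argument $U^b+\vartheta\mathbf e-\vartheta\lambda(\cdot\,;w)$. Under hypothesis 1 the argument is $U^b+\vartheta\mathbf e$.

By (Q1) and (H2), the two block densities differ uniformly by at most $C\theta\,1\{w\in\mathcal B_m\}$. They are bounded below, so their squared Hellinger distance is at most $C\theta^21\{w\in\mathcal B_m\}$.

Squared Hellinger distance is subadditive over products. The conditional total variation distance is therefore at most $C\theta$ times the square root of the number of exceptional blocks. The expected number of these blocks is at most

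$$Ch^{-D}\sum_m(nh^D)^m|\mathcal B_m|=CN_*.$$

Hence the two mixtures are at total variation distance $\mathrm{TV}\le o(1)+C\theta\sqrt{N_*}$.

Choose $\theta=c\min\{h^s/W,N_*^{-1/2}\}$ with $c$ small, so that $\mathrm{TV}\le1/2$. The two Bayes risks of any estimator sum to at least $(\theta/12)(1-\mathrm{TV})$. ∎

### S5. Hiding rules for $s>1$

**Lemma 4.** *Fix $M$ and let $t$ be a sufficiently small power of $1/2$. There is a hiding rule of order $M$ with*

$$W\le Ct^{-1}\log^C(1/t),\qquad\mathcal B_m=\Big\{w:\min_i\prod_{i'\ne i}|z_i-z_{i'}|\le Ct^\tau\Big\}$$

*in each of the following cases:*

*(a) Construction I, with $s>1$ and $\tau=1$;*

*(b) Construction II, with $j$ attaining the maximum in the definition of $\nu^*$, $1<s\le2$ and $\tau=\nu^*$.*

*Proof.* **Fourier bounds.** Say that a function of $(z,z_1,\dots,z_m)\in(-1,1)^{D(m+1)}$ has *size* $(x,x')$ if it is a series

$$\sum c\,\exp\Big\{\mathrm i\Big(\xi\cdot z+\sum_i\xi_i\cdot z_i\Big)\Big\}\quad\text{with}\quad\sum|c|\le x,\quad\sum|c|(1+|\xi|)^s\le x'.$$

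Expanding in sines and cosines shows that a $\mathbb U$-valued map with coordinates of this size has cost at most $Cx'$. A product of functions of sizes $(x,x')$ and $(y,y')$ has size $(xy,\,C(xy'+x'y))$.

Let $\varphi$ be a fixed smooth function with compact support, and let $0<r\le C$. On a large fixed cube, the Fourier coefficients of $\varphi(\cdot/r)$ are $O\{r^D(1+r|\xi|)^{-D-s-1}\}$. Hence $\varphi\{(z_i-z_{i'})/r\}$ has size $(C,C)$, and $\varphi\{(z-z_i)/r\}$ has size $(C,Cr^{-s})$.

**Types.** Let $\zeta$ be smooth and radially nonincreasing, equal to 1 on $|v|\le1$ and to 0 on $|v|\ge2$. Fix a power of two $\bar r\ge2\sqrt D$. Put

$$\chi_t(v)=\zeta(v/t),\qquad\chi_r(v)=\zeta(v/r)-\zeta(2v/r)\quad(r=2t,4t,\dots,\bar r).$$

A *type* specifies the patterns $S_i$ and one such scale $r_{ii'}$ for each pair of records. Set $r_{ii}=0$. The weight of a type is the indicator of its patterns times $\prod_{i<i'}\chi_{r_{ii'}}(z_i-z_{i'})$. These $O\{\log^C(1/t)\}$ weights form a partition of unity on $\Omega^m$. We consider only types whose weight is not identically zero.

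On the support of a type, $|z_i-z_{i'}|\le2r_{ii'}$, and $|z_i-z_{i'}|\ge r_{ii'}/2$ if $r_{ii'}>t$. In particular, $r_{ii''}\le4(r_{ii'}+r_{i'i''})$.

For $r_{ii'}>t$, consider the affine function

$$\ell_{ii'}(z)=\frac{(z-z_i)\cdot(z_{i'}-z_i)}{|z_{i'}-z_i|^2},$$

which is 0 at $z_i$ and 1 at $z_{i'}$. On the annulus $1/2\le|v|\le2$, the map $v/|v|^2$ agrees with a smooth compactly supported one. So for $\varrho\le\bar r$, on the support of the type,

$$\zeta\{(z-z_i)/\varrho\}\,\ell_{ii'}(z)\ \text{ agrees with a function of size }\ (C\varrho/r_{ii'},\ C\varrho^{1-s}/r_{ii'}).\tag{6}$$

We will classify types as good or bad. For a good type, we construct $\lambda$ of size $(C/t,C/t)$ with $\sum_k\lambda_k=1$, such that $\lambda_k(z_i)=0$ whenever record $i$ sees $k$. For a bad type, we take $\lambda=\mathbf e$ and show that its support lies in $\mathcal B_m$. Summing against the weights then gives (H1) and (H2).

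**Case (a).** A type is good if $r_{ii'}>t$ for all $i\ne i'$ and $\prod_{i'\ne i}r_{ii'}\ge t$ for all $i$. Put

$$\lambda=\mathbf e+\sum_i(\mathbf e_{k(S_i)}-\mathbf e)\prod_{i'\ne i}\ell_{i'i}.$$

Then $\lambda(z_i)=\mathbf e_{k(S_i)}$, and (6) with $\varrho=\bar r$ gives the size. The support of a bad type lies in $\mathcal B_m$, because all distances are bounded.

**Case (b).** By the pigeonhole principle, there is $\sigma\in[t^{1/s},Ct^{1/s}]$ such that no $r_{ii'}$ lies in $(\sigma,64\sigma]$. Then $r_{ii'}\le\sigma$ is an equivalence relation, whose classes we call *clusters*. Distances are at most $2\sigma$ within a cluster and at least $32\sigma$ between clusters. A cluster is *full* if each $k\in\mathcal J$ is seen by one of its members.

For each cluster $\mathfrak c$ that is not full, choose a member $i(\mathfrak c)$ and an index $k(\mathfrak c)$ that no member sees. Put

$$\lambda^0=\mathbf e+\sum_{\mathfrak c\text{ not full}}(\mathbf e_{k(\mathfrak c)}-\mathbf e)\,\zeta\Big(\frac{z-z_{i(\mathfrak c)}}{2\sigma}\Big).$$

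This function has size $(C,C/t)$ and has the required zeros on these clusters.

Now let $\mathfrak c$ be full, and fix a member $o$. For $l\in\mathcal J$, let $i_l$ be a member that sees $l$. Let $\varrho_l$ be the second smallest $r_{oi'}$ among all records $i'$ that see $l$, with $\varrho_l=\bar r$ if there is only one such record. Either $\varrho_l\le\sigma$ and two members see $l$, or $\varrho_l>64\sigma$ and $i_l$ is the only member that sees $l$.

Let $k$ maximize $\varrho_k$, and put $i=i_k$. Call $\mathfrak c$ *resolvable* if some $l$ not seen by $i$ satisfies

$$\varrho_l>64\sigma,\qquad r_{ii_l}>t,\qquad r_{ii_l}\varrho_l^{s-1}\ge t.\tag{7}$$

In that case, define

$$\zeta^{\mathfrak c}=\zeta\{16(z-z_i)/\varrho_l\},\qquad\lambda^{\mathfrak c}=\mathbf e_l+(\mathbf e_k-\mathbf e_l)\,\ell_{ii_l}.$$

Since $\varrho_k\ge\varrho_l$, only $i$ sees $k$ and only $i_l$ sees $l$ within $\mathfrak c$. So $\lambda^{\mathfrak c}$ has the required zeros on $\mathfrak c$, where $\zeta^{\mathfrak c}=1$.

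Any other cluster in which $k$ or $l$ is seen lies at distance at least $\varrho_l/2-4\sigma>\varrho_l/8$ from $z_i$. Hence $\zeta^{\mathfrak c}$ vanishes on it. This includes every other full cluster.

Call the type good if all its full clusters are resolvable, and then put

$$\lambda=\lambda^0+\sum_{\mathfrak c\text{ full}}\zeta^{\mathfrak c}(\lambda^{\mathfrak c}-\lambda^0).$$

On a full cluster $\mathfrak c$, this equals $\lambda^{\mathfrak c}$. At any other record, it is a combination of coordinate vectors that the record does not see. The product rule, (6) and (7) show that its size is $(C/t,C/t)$.

It remains to treat a type with an unresolvable full cluster. We claim that, for every $l$ not seen by its record $i$,

$$\prod_{i'\text{ sees }l}|z_i-z_{i'}|\le Ct.\tag{8}$$

All factors are bounded, and one of the conditions in (7) fails.

- If $\varrho_l\le\sigma$, the product is at most $C\sigma^2\le Ct$, since $s\le2$.
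- If $r_{ii_l}=t$, one factor is at most $2t$.
- Otherwise, the product is at most $Cr_{ii_l}\varrho_l\le Cr_{ii_l}\varrho_l^{s-1}\le Ct$, again since $s\le2$.

Record $i$ sees $k$, so $j\in S_i$. By linear programming duality, there are weights $y_l\ge0$, for $l\notin S_i$, with sum $\nu^*$ and with total at most one on each pattern containing $j$.

Raise (8) to the power $y_l$ and multiply over $l$. Each distance then has an exponent in $[0,1]$. Since distances are bounded, $\prod_{i'\ne i}|z_i-z_{i'}|\le Ct^{\nu^*}$. The support of the type therefore lies in $\mathcal B_m$. ∎

### S6. Proofs of Theorems 2 and 3

**The case $s\le1$.** Use either Construction I with $\tau=1$, or Construction II with $\tau=\nu$ and $j$ attaining the maximum in the definition of $\nu$. In both cases, any $\tau$ records leave some $k\in\mathcal J$ unseen.

For $m\le\tau$, let $\lambda=\mathbf e_k$ for the first such $k$, and let $\mathcal B_m=\emptyset$. For $m>\tau$, let $\lambda=\mathbf e$ and $\mathcal B_m=\Omega^m$. This rule depends only on the patterns, so $W\le C$ for every fixed $M$.

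Take $h=n^{-(\tau+1)/(\tau D+2s)}$. Since $s<D/2$, the quantity $nh^D$ is a negative power of $n$. Also $N_*\le Cn(nh^D)^\tau=Ch^{-2s}$. Lemma 3 gives $\mathcal R_n\ge ch^s=cn^{-\alpha(\tau)}$.

**The case $s>1$.** Use Lemma 4 with a small $\epsilon>0$, an order $M>1/\epsilon$, and

$$h=n^{-(1+\epsilon)/D},\qquad t\asymp n^{-(1-2s/D)/(\tau D+2)}.$$

The function $|v|^{-(D-\epsilon)}$ is locally integrable, so Markov's inequality gives $|\mathcal B_m|\le Ct^{\tau(D-\epsilon)}$. Hence $N_*\le Cnt^{\tau(D-\epsilon)}$. Since

$$n^{-s/D}t\asymp(nt^{\tau D})^{-1/2}\asymp n^{-\alpha(\tau)},$$

Lemma 3 gives $\mathcal R_n\ge cn^{-\alpha(\tau)-O(\epsilon)}$, and $\epsilon$ is arbitrary.

Construction I thus proves part 1 of Theorem 2, and also parts 2 and 3 when $\nu=1$. Construction II proves the remaining cases allowed by (A6).

Finally, compare the densities $1$ and $1+cn^{-1/2}yx_d$, with $\pi=1$. The squared Hellinger distance between the two samples is $O(c^2)$, so $\mathcal R_n\ge c'n^{-1/2}$ for every $s$. For $x>0$, we have $\alpha(x)<1/2$ exactly when $s<D/2$. Theorem 3 now follows from Theorems 1 and 2. ∎

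## References

1. Stone CJ. Additive regression and other nonparametric models. *Ann Statist* 1985; 13: 689–705.
2. Liu X, Wang L and Liang H. Estimation and variable selection for semiparametric additive partial linear models. *Statist Sinica* 2011; 21: 1225–1248.
3. Robins JM, Rotnitzky A and Zhao LP. Estimation of regression coefficients when some regressors are not always observed. *J Amer Statist Assoc* 1994; 89: 846–866.
4. Zhan Z, Li X and Zhang J. Partial replacement imputation estimation method for missing covariates in additive partially linear model. arXiv:2205.14994, 2022.
5. Risebrow BM and Berrett TB. Semi-supervised linear regression with missing covariates. arXiv:2602.13729, 2026.
6. Xue F and Qu A. Integrating multisource block-wise missing data in model selection. *J Amer Statist Assoc* 2021; 116: 1914–1927.
7. Robins J, Li L, Tchetgen Tchetgen E and van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2008; 2: 335–421.
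8. Robins J, Tchetgen Tchetgen E, Li L and van der Vaart A. Semiparametric minimax rates. *Electron J Stat* 2009; 3: 1305–1321.
9. Shen Y, Gao C, Witten D and Han F. Optimal estimation of variance in nonparametric regression with random design. *Ann Statist* 2020; 48: 3589–3618.
10. Gao Z and Han Y. Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Adv Neural Inf Process Syst* 2020; 33.
11. Aronow PM and Lopatto P. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
12. Dobriban E, Mukherjee R, Robins JM and Wang Z. Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. Preprint (cited from memory).
13. Hou Y and Li Z. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.
14. Robinson PM. Root-N-consistent semiparametric regression. *Econometrica* 1988; 56: 931–954.
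15. Newey WK and Robins JM. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
16. Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. *Ann Probab* 1994; 22: 1679–1706.
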